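# Growth of the modified Cholesky coefficients for longitudinal quantile scores

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Cholesky decomposition is used in longitudinal quantile regression because its moving average coefficients can be treated as free parameters. Quantile scores take only two values, however, and we ask how large their true coefficients can be. Firstly, under arbitrary dependence, the supremum in the $k$th column is finite and equals $k^{(1/2+o(1))k}$ at every quantile level. Secondly, when the score covariance is Toeplitz, the supremum of the lag-one coefficient lies between constant multiples of $\sqrt k$ and $\sqrt{k\log k}$ for large $k$. For general Toeplitz matrices it equals $k$. Corresponding bounds hold at all lags up to a small multiple of $\sqrt k$. Thirdly, for Toeplitz score covariances of order $m$, the worst ratio of the smallest innovation variance to the smallest eigenvalue is $\exp(m^{1/2+o(1)})$, instead of $4^{(1+o(1))m}$. Finally, for composite scores with Toeplitz covariance and $M$ levels, $m^4\le M\le e^m$, the largest possible lag-one coefficient has the exact order $\sqrt{m\log M}$.

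**Keywords** Binary sequences · Longitudinal data · Modified Cholesky decomposition · Quantile regression · Toeplitz determinants

## 1 Introduction

Quantile estimating equations for longitudinal data are usually weighted by the inverse covariance matrix of the quantile scores (Jung 1996), so this matrix has to be modeled. For mean regression, Pourahmadi (1999) used the modified Cholesky decomposition to turn a covariance matrix into freely varying regression parameters, and Zhang and Leng (2012) developed the moving average version. Lv et al. (2017) applied that version to composite quantile regression. Lv and Guo (2019) applied it to the quantile scores of a single-index model, and gave the absence of constraints as its main advantage. Every choice of the parameters does give a positive definite weight matrix. The efficiency argument, however, needs this matrix to be the true covariance of a two-valued vector. We therefore ask how large the true moving average coefficients of quantile scores can be.

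Several earlier results bear on this question. Chaganty and Joe (2004, 2006) studied restrictions on the correlations of binary variables. The covariances of stationary $\pm1$ sequences were described by McMillan (1955) and Shepp (1967), but that description is hard to apply. Borichev et al. (2017) proved that a finitely valued stationary sequence with a gap in its spectrum is periodic, and asked for further restrictions on such spectra.

The closest quantitative result known to us comes from number theory. Pritsker (2009, 2011) considered integer polynomials of degree $k$ with bounded leading coefficient and simple zeros in the closed unit disc. He showed that the zeros have sum $O(\sqrt{k\log k})$, and that products of cyclotomic polynomials come within a logarithmic factor of this bound. His result covers the prediction polynomial of a stationary binary sequence that satisfies an exact linear recurrence. When the innovation variances are positive, the prediction coefficients need not be rational, and it does not apply.

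In this paper we obtain bounds that hold uniformly over the error distribution. Firstly, we show that the coefficients are bounded under arbitrary dependence. This follows quickly from results of Jacobi (1841) and Alon and Vu (1997). Secondly, and this is the main result, we show that a Toeplitz score covariance forces the lag-one coefficient in column $k$ to be $O(\sqrt{k\log k})$, and that order $\sqrt k$ is attained. The proof rests on a determinant inequality for integer-valued vectors, which appears to be new. Thirdly, we use this inequality to bound both Cholesky factors and the smallest eigenvalue. For a single quantile level our bounds determine the exponent $1/2$ but leave logarithmic gaps. For composite scores with sufficiently many levels the gap closes at lag one.

Section 2 treats arbitrary dependence, Sect. 3 treats Toeplitz covariances, and Sect. 4 treats composite scores. The proofs are collected in the Appendix.

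## 2 Moving average coefficients under arbitrary dependence

Fix one subject with $m$ visits, and condition on the covariates and visit times. The errors satisfy $P(\varepsilon_j<0)=\tau\in(0,1)$. The quantile scores are $\xi_j-\tau$, where $\xi_j=I(\varepsilon_j<0)$. When $\Sigma=\mathrm{Cov}(\xi)$ is positive definite, write
$$
\Sigma=LDL^T,\qquad D=\mathrm{diag}(d_1^2,\dots,d_m^2),
$$
with $L=(l_{jk})$ unit lower triangular. The $d_j^2$ are the innovation variances. The moving average coefficient $l_{jk}$ is the coefficient of $\xi_k$ in the linear regression, with intercept, of $\xi_j$ on $\xi_1,\dots,\xi_k$.

Let $\mathcal S_m(\tau)$ be the set of positive definite matrices that arise in this way. Every law on $\{0,1\}^m$ with all means equal to $\tau$ occurs, whatever continuous marginal laws with $\tau$th quantile zero are prescribed for the errors. Indeed, given $\xi$, one can draw each $\varepsilon_j$ from its marginal law conditioned on the required sign. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

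The diagonal of $\Sigma$ equals $\tau(1-\tau)$. This determines $D$ from $L$, but it gives no bound on $l_{jk}$ for $k\ge2$. A bound comes from the discreteness of the scores. Let $\chi(k)$ be the largest absolute entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$. Alon and Vu (1997) proved that $\chi(k)=k^{(1/2+o(1))k}$.

**Theorem 1** *For every $\tau\in(0,1)$ and $2\le k<j\le m$,*
$$
\chi(k-1)\le\sup_{\Sigma\in\mathcal S_m(\tau)}|l_{jk}|\le\left\lfloor 2^{-k}(k+1)^{(k+1)/2}\right\rfloor .
$$
*In particular, the supremum is $k^{(1/2+o(1))k}$ as $k\to\infty$.*

**Remark 1** The restriction is already active with three visits, since $|l_{32}|\le1$. The Toeplitz correlation matrix with lag correlations $0.9$ and $0.7$ is positive definite and has $l_{32}=27/19$. It is therefore not a score correlation matrix at any level. Such a matrix can still be used as a weight matrix. Our results concern the true covariance.

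## 3 Moving average coefficients under a stationary covariance structure

For equally spaced visits it is natural to let the covariance depend only on the lag. Let $\mathcal T_m(\tau)$ consist of the Toeplitz matrices in $\mathcal S_m(\tau)$. Our upper bounds use only the following conditions, where $M=1$ for quantile scores.

(C1) Each $\xi_j$ takes values in $\{0,1,\dots,M\}$.

(C2) The matrix $\Sigma=\mathrm{Cov}(\xi_1,\dots,\xi_m)$ is positive definite and Toeplitz.

We do not assume strict stationarity, mixing, or a uniform lower bound on the eigenvalues.

### 3.1 A determinant inequality

Let $\Sigma_I$ be the principal submatrix indexed by a set $I$, and write $\Sigma_k$ when $I=\{1,\dots,k\}$.

**Theorem 2** *Under (C1) and (C2), for $1\le k\le n\le m$,*
$$
\sum_{I\subset\{1,\dots,n\},\ |I|=k}\det\Sigma_I\le (nM)^{2k}\det\Sigma_k. \tag{1}
$$

**Remark 2** Without (C1), the ratio of the left side to $\det\Sigma_k$ can be of order $n^{k^2}$ for fixed $k$. Indeed, as the support of the spectral measure shrinks to frequency zero, $\det\Sigma_I/\det\Sigma_k$ tends to the squared ratio of the Vandermonde determinants of $I$ and $\{1,\dots,k\}$. The drop in the exponent from $k^2$ to $2k$ produces the square roots below.

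### 3.2 Coefficients at a given lag

Over all positive definite Toeplitz matrices, the supremum of $|l_{k+h,k}|$ is $\binom{k+h-1}{h}$; see the comment after Lemma 3. This is asymptotic to $k^h/h!$ for fixed $h$. For quantile scores, $k$ is replaced by roughly $\sqrt k$.

**Theorem 3** *Let $k\ge2$, $h\ge1$ and $k+h\le m$.*

*(i) Under (C1) and (C2), if $h\le\sqrt k$, then*
$$
|l_{k+h,k}|\le\frac{\{C\sqrt{k\log(kM)}\}^h}{h!}.
$$

*(ii) For every $\tau\in(0,1)$, if $h\le c\sqrt k$, then*
$$
\sup_{\Sigma\in\mathcal T_m(\tau)}|l_{k+h,k}|\ge\frac{(c\sqrt k)^h}{h!}.
$$

The constants are not optimized, so the theorem describes long series.

### 3.3 Innovation variances and the smallest eigenvalue

Lv and Guo (2019) model the innovation variances, while their regularity conditions bound the eigenvalues of $\Sigma$. For general Toeplitz matrices the two can be far apart (cf. Cybenko 1980). Let $\|\cdot\|$ be the Frobenius norm. Over all positive definite Toeplitz matrices, $\|L\|$ and $\|L^{-1}\|$ have suprema $2^{(1+o(1))m}$, and $\min_jd_j^2/\lambda_{\min}(\Sigma)$ has supremum $4^{(1+o(1))m}$.

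**Theorem 4** *Let $K(\Sigma)$ be any one of $\|L\|$, $\|L^{-1}\|$ and $\min_jd_j^2/\lambda_{\min}(\Sigma)$. For all $m\ge C$ and every $\tau\in(0,1)$,*
$$
\exp(c\sqrt m)\le\sup_{\Sigma\in\mathcal T_m(\tau)}K(\Sigma)\le\exp(C\sqrt m\log m).
$$

**Remark 3** For sequences satisfying (C1), inequality (1) also implies the spectral gap theorem of Borichev et al. (2017). Suppose that the spectral measure has infinite support in a proper closed arc $J$. Choose a polynomial $f$ with $f(0)=0$ and $\mathrm{Re}\,f\ge1$ on $J$. A long Taylor section $F$ of $e^f$ has no zeros in the closed unit disc, and $|F|\ge2$ on $J$. Lemma 4, applied to the reciprocal zeros of $F^t$, gives
$$4^{tk}\le\{(k+t\deg F)M\}^{2k}C_F^{t^2},$$
where $C_F$ depends only on $F$. This fails for $t=\lfloor\sqrt k\rfloor$ and large $k$. Hence the support is finite. The sequence then satisfies a linear recurrence and, being finitely valued, is periodic.

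## 4 Composite quantile scores

Let the errors have a common continuous marginal law, with quantiles $t_1<\dots<t_M$ at levels $0<\tau_1<\dots<\tau_M<1$. The sum of the $M$ quantile scores is the centered version of
$$\xi_j=\sum_{a=1}^MI(\varepsilon_j<t_a),$$
which satisfies (C1). As in Sect. 2, every joint law with the required marginals occurs.

**Theorem 5** *Let $m\ge C$ and $m^4\le M\le e^m$, and fix any $M$ levels. Then*
$$
c\sqrt{m\log M}\le\sup\ \max_{1\le k<m}|l_{k+1,k}|\le C\sqrt{m\log M},
$$
*where the supremum is over all error laws whose composite score satisfies (C2).*

**Remark 4** The logarithm in Theorem 3(i) therefore cannot be removed in general. Moreover, exponentially many levels are needed before the lag-one coefficient can have order $m$. For $M=1$ we have not determined the exact order between $\sqrt k$ and $\sqrt{k\log k}$.

## Appendix

Write $\Delta(\zeta_1,\dots,\zeta_k)=\prod_{i<j}(\zeta_j-\zeta_i)$. The first lemma is the formula of Jacobi (1841) that expresses least squares coefficients as an average of exact fits.

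**Lemma 1** *Let $x:\Omega\to\mathbb C^k$ and $y:\Omega\to\mathbb C$ be bounded and measurable on a finite measure space $(\Omega,\nu)$, with $\Gamma=\int\bar xx^Td\nu$ nonsingular. For $\omega\in\Omega^k$, let $X$ have rows $x(\omega_i)^T$ and let $Y$ have entries $y(\omega_i)$. Then $|\det X|^2/(k!\det\Gamma)$ is a probability density with respect to $\nu^{\otimes k}$. The minimizer $b$ of $\int|y-x^Tb|^2d\nu$ is the mean of $X^{-1}Y$ under this density.*

*Proof* Let $X'$ be built from a second function $x'$. Expanding both determinants gives
$$
\int\overline{\det X}\,\det X'\,d\nu^{\otimes k}=k!\det\int\bar xx'^Td\nu. \tag{2}
$$
The choice $x'=x$ gives the first claim. For the second, let $x'$ be $x$ with one coordinate replaced by $y$, and apply Cramer's rule to $X^{-1}Y$ and to $\Gamma b=\int\bar xy\,d\nu$. □

The next lemma lets us use singular examples in the lower bounds.

**Lemma 2** *Let $\xi$ have positive variances and nonsingular $\Sigma_k$. There are vectors with the same marginals and positive definite covariances whose regression coefficients on the first $k$ coordinates are arbitrarily close to those of $\xi$. Their covariances are Toeplitz if that of $\xi$ is.*

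*Proof* Cut between consecutive indices independently with probability $\delta\in(0,1)$, and fill the resulting blocks from independent copies of $\xi$. The covariance becomes $((1-\delta)^{|i-j|}\Sigma_{ij})$. It is positive definite, being the Schur product of a positive definite matrix and a positive semidefinite matrix with positive diagonal. Let $\delta\to0$. □

*Proof of Theorem 1* Apply Lemma 1 with $x=(1,\xi_1,\dots,\xi_k)^T$ and $y=\xi_j$. Then $l_{jk}$ is an average of ratios $\det X'/\det X$. Here $|\det X|\ge1$, and $X'$ is a $0/1$ matrix of order $k+1$ whose first column is $\mathbf 1$. Replacing each other column $v$ by $2v-\mathbf 1$ multiplies the determinant by $2^k$ and gives a $\pm1$ matrix. Hadamard's inequality and the integrality of $\det X'$ give the upper bound.

For the lower bound, choose an invertible $0/1$ matrix $H$ of order $k-1$ such that the first column $b$ of $H^{-1}$ has $|b_{k-1}|=\chi(k-1)$. This can be arranged by permuting rows and columns. For $1\le i<k$, define $v_i\in\{0,1\}^m$ as follows. Coordinates $2,\dots,k$ form the $i$th row of $H$, coordinate $j$ is $I(i=1)$, and the others are zero. The vectors $v_i$, $\mathbf 1-v_i$, $\mathbf 0$ and $\mathbf 1$ all satisfy
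$$
x_j-x_1=\sum_{a=1}^{k-1}b_a(x_{a+1}-x_1).
$$
For small $\theta>0$, give probability $\theta/(2k-2)$ to each $v_i$ and each $\mathbf 1-v_i$, probability $\tau-\theta/2$ to $\mathbf 1$, and the remainder to $\mathbf 0$. All means equal $\tau$. The restrictions of $\mathbf 0,\mathbf 1,v_1,\dots,v_{k-1}$ to the first $k$ coordinates are affinely independent, so $\Sigma_k$ is nonsingular. The regression coefficient of $\xi_k$ is $b_{k-1}$, and Lemma 2 applies. □

*Proof of Theorem 2* A *window* of a vector in $\mathbb R^n$ is a block of $k$ consecutive coordinates, viewed in $\mathbb R^k$. We first show that, given $k$ linearly independent vectors $y_1,\dots,y_k\in\mathbb R^n$, one can choose one window from each so that the chosen windows are linearly independent.

Rado's (1942) theorem states that finite sets $W_1,\dots,W_k$ of vectors have linearly independent representatives if and only if $\dim\mathrm{span}\bigcup_{i\in J}W_i\ge|J|$ for every $J$. Fix $J$, and let $V\subset\mathbb R^k$ be the span of all windows of the $y_i$, $i\in J$. If $V=\mathbb R^k$, the condition holds.

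Otherwise, identify vectors with polynomials through their coefficients, and choose a basis $f_1,\dots,f_r$ of $V^\perp$ with strictly increasing degrees. The polynomials
$$
f_1,\dots,f_r,\ zf_r,\dots,z^{n-k}f_r
$$
have distinct degrees below $n$. Their coefficient vectors in $\mathbb R^n$ are orthogonal to every $y_i$, $i\in J$. Thus $r+n-k\le n-|J|$, that is, $\dim V=k-r\ge|J|$. This proves the claim.

Now let $Y$ be a $k\times n$ matrix with independent rows, each distributed as the difference of two independent copies of $(\xi_1,\dots,\xi_n)$. Its entries are integers of absolute value at most $M$, and each row has second moment matrix $2\Sigma_n$. For $a\in\{0,\dots,n-k\}^k$, let $Y^a$ be the square matrix whose $i$th row is the window of row $i$ starting at $a_i+1$. Then
$$
\det(YY^T)\le(nM^2)^k\sum_a(\det Y^a)^2. \tag{3}
$$
Indeed, the left side is at most $(nM^2)^k$ by Hadamard's inequality. If it is nonzero, the claim shows that some $\det Y^a$ is a nonzero integer.

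If a real $k\times k$ matrix has independent rows with common second moment matrix $\Gamma$, expansion shows that its squared determinant has mean $k!\det\Gamma$. By (C2), each $(\det Y^a)^2$ therefore has mean $2^kk!\det\Sigma_k$. By the Cauchy–Binet formula, $\det(YY^T)$ has mean $2^kk!\sum_I\det\Sigma_I$. There are at most $n^k$ choices of $a$, so taking expectations in (3) gives (1). □

We next pass to spectral notation. Write $\Sigma_{ij}=\int\zeta^{i-j}d\nu$, where $\nu$ is a conjugation-invariant measure on the unit circle. Under (C2) we take $\nu$ with infinite support, for example the spectral measure of the Yule–Walker autoregression of order $m-1$. The centered variable $\xi_j$ corresponds to $\zeta^{j-1}\in L^2(\nu)$.

Suppose that $\nu$ has at least $k$ support points. Let $\Phi_k$ be the monic polynomial of degree $k$ that is orthogonal to all lower degrees. Its coefficients are real, and under (C2) they form row $k+1$ of $L^{-1}$ when $k<m$. For every $h\ge0$, let $l_{k+h,k}$ be the coefficient of $\zeta^{k-1}$ in the projection of $\zeta^{k+h-1}$ onto the polynomials of degree below $k$. This agrees with the earlier definition when $k+h\le m$. Put
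$$
A_k(z)=z^k\Phi_k(1/z),\qquad G_k(z)=\sum_{h\ge0}l_{k+h,k}z^h,\qquad \Pi(z)=\prod_{i=1}^k(1-z\zeta_i).
$$
Let $E_k$ denote expectation when $(\zeta_1,\dots,\zeta_k)$ has density $|\Delta|^2/(k!\det\Sigma_k)$ with respect to $\nu^{\otimes k}$. The next lemma collects classical facts; its first identity is Heine's formula.

**Lemma 3** *For $|z|<1$,*
$$
A_k(z)=E_k\Pi(z),\qquad G_k(z)=E_k\{1/\Pi(z)\}. \tag{4}
$$
*If $\nu$ has infinite support, then $A_k$ has no zeros in the closed unit disc, and*
$$
|A_k(z)|\le2|A_{k-1}(z)|,\qquad |G_k(z)|\le\frac1{(1-|z|)|A_{k-1}(z)|}. \tag{5}
$$

*Proof* By Lemma 1, the projection of a function is the $E_k$-mean of its interpolating polynomial at $\zeta_1,\dots,\zeta_k$. The interpolation residual of $\zeta^k$ is $\prod_i(\zeta-\zeta_i)$. The coefficient of $\zeta^{k-1}$ in the interpolant of $\zeta^{k+h-1}$ is a divided difference, equal to the coefficient of $z^h$ in $1/\Pi(z)$. This proves (4).

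For infinite support, $A_k$ has no zeros in the closed disc, and $A_k(z)=A_{k-1}(z)-\alpha_kz\Phi_{k-1}(z)$ with $|\alpha_k|<1$ (Simon 2005, Sects. 1.5 and 1.7). Since $|\Phi_{k-1}|=|A_{k-1}|$ on the circle, the maximum principle gives the first inequality in (5).

For the second, put $d_k^2=\int|\Phi_{k-1}|^2d\nu$. Then
$$G_k(z)=d_k^{-2}\int\frac{\zeta^{k-1}\overline{\Phi_{k-1}(\zeta)}}{1-z\zeta}\,d\nu .$$
For $z\ne0$, the quotient $\{\zeta^{k-1}A_{k-1}(z)-\Phi_{k-1}(\zeta)\}/(1-z\zeta)$ is a polynomial in $\zeta$ of degree below $k-1$, so it is orthogonal to $\Phi_{k-1}$. Hence
$$
A_{k-1}(z)G_k(z)=d_k^{-2}\int\frac{|\Phi_{k-1}(\zeta)|^2}{1-z\zeta}\,d\nu,
$$
which has modulus at most $1/(1-|z|)$. □

By (4), the coefficients of $A_k$ and $G_k$ are bounded in modulus by those of $(1+z)^k$ and $(1-z)^{-k}$. These bounds are approached as the support of $\nu$ shrinks to $1$. Also, $d_j^2$ is nonincreasing for a Toeplitz matrix. If $a^T$ is the last row of $L^{-1}$, then $a^T\Sigma a=d_m^2$ and $\Sigma^{-1}=L^{-T}D^{-1}L^{-1}$ give
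$$
\|a\|^2\le\min_jd_j^2/\lambda_{\min}(\Sigma)\le\|L^{-1}\|^2. \tag{6}
$$
These facts give the unrestricted suprema quoted in Sect. 3.

**Lemma 4** *Assume (C1) and (C2). Let $k\ge1$, $s\ge0$ and $n=k+s\le m$. For $w_1,\dots,w_s$ in the open unit disc,*
$$
E_k\prod_{a=1}^s|\Pi(w_a)|^2\le(nM)^{2k}\prod_{a,b=1}^s(1-\bar w_aw_b)^{-1}.
$$

*Proof* The case $s=0$ is trivial. By continuity we may take the $w_a$ distinct and nonzero. Put $F(\zeta)=\prod_a(1-w_a\zeta)$, and let $B$ be the $k\times n$ matrix whose rows are the coefficients of $F,\zeta F,\dots,\zeta^{k-1}F$. By (2), the left side is $\det(B\Sigma_nB^*)/\det\Sigma_k$.

By eigenvalue interlacing, $\det(B\Sigma_nB^*)$ is at most $\det(BB^*)$ times the product of the $k$ largest eigenvalues of $\Sigma_n$. That product is at most the left side of (1), which is the $k$th elementary symmetric function of the eigenvalues.

It remains to show that $\det(BB^*)\le\prod_{a,b}(1-\bar w_aw_b)^{-1}$. This bound is classical (Grenander and Szegő 1958, Chap. 5), and we include a proof. Write $B=(B_1,B_2)$, where $B_1$ is square and unit triangular, and put $Q=B_1^{-1}B_2$. The columns of $N=\begin{pmatrix}-Q\\ I_s\end{pmatrix}$ form a basis of $\ker B$, and
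$$\det(BB^*)=\det(I_s+Q^*Q)=\det(N^*N).$$
The matrix $W$ with columns $(w_a^{n-1},\dots,w_a,1)^T$ satisfies $BW=0$. Thus $W=NW_0$, where $W_0$ is the Vandermonde matrix formed by its last $s$ rows. Finally, $W^*W$ is bounded above, in the positive semidefinite order, by the Cauchy matrix $((1-\bar w_aw_b)^{-1})$. The determinant of that matrix is $|\det W_0|^2\prod_{a,b}(1-\bar w_aw_b)^{-1}$. □

**Lemma 5** *Under (C1) and (C2), for $2\le k\le m$, every integer $s\ge1$ and $|z|<1$,*
$$
\log|A_{k-1}(z)|\le s\log2+\frac s2\log\frac1{1-|z|^2}+\frac ks\log(kM).
$$

*Proof* If $s\ge k-1$, use $|A_{k-1}|\le2^{k-1}$. Otherwise put $j=k-1-s$. By (4), Jensen's inequality and Lemma 4 with all $w_a=z$,
$$
|A_j(z)|^{2s}\le E_j|\Pi(z)|^{2s}\le(kM)^{2k}(1-|z|^2)^{-s^2}.
$$
By (5), $|A_{k-1}(z)|\le2^s|A_j(z)|$. □

The next two lemmas give the examples for a single quantile level. Here $\varphi$ is Euler's function and $\mu$ is the Möbius function.

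**Lemma 6** *There is an absolute $b>0$ such that, for all large $k$, some set $S$ of positive integers is closed under taking divisors and satisfies*
$$
\sum_{n\in S}\varphi(n)=k,\qquad |S|\le2\sqrt k,\qquad \Big|\sum_{n\in S}\mu(n)\Big|\ge b\sqrt k.
$$

*Proof* Let $q_1=2$, and let $q_{i+1}$ be the largest prime below $2q_i$. Bertrand's postulate gives $q_{i+1}>q_i$, and hence $q_{i+2}\ge2q_i$. Also $q_1-1=1$ and $q_{i+1}-1\le2(q_i-1)$. The greedy algorithm therefore writes every integer in $[0,k]$ as a sum of $O(\log k)$ distinct numbers $\varphi(q_i)=q_i-1$.

Let $\mathcal D$ be the set of squarefree integers divisible by no $q_i$. It is obtained by removing the multiples of pairwise coprime moduli, namely the $q_i$ and the squares of the other primes. Their reciprocals are summable. Sieving by finitely many moduli and bounding the remainder by the tail of this sum shows that $\mathcal D$ has a density $\kappa>0$.

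Put $N=\lfloor\sqrt k/2\rfloor$ and
$$
S_\pm=\{n\in\mathcal D:n\le N\}\cup\{n\in\mathcal D:N<n\le2N,\ \mu(n)=\pm1\}.
$$
Both sets are closed under divisors, because a proper divisor of $n\le2N$ is at most $N$. Their Möbius sums differ by $|\mathcal D\cap(N,2N]|$, so one of the sums has modulus at least $(\kappa/4+o(1))\sqrt k$. For that set, $\sum\varphi(n)\le4N^2\le k$. Adjoin $O(\log k)$ of the primes $q_i$ to make this sum exactly $k$. The size and the Möbius sum change by $O(\log k)$. □

**Lemma 7** *There are absolute constants $c_0,k_0>0$ with the following property. For every $\tau\in(0,1)$ and $k\ge k_0$, there is a stationary binary sequence with mean $\tau$ and nonsingular $\Sigma_k$ for which the coefficients of $z^h$ in both $A_k$ and $G_k$ have modulus at least*
$$
(2c_0\sqrt k)^h/h!\ \ge\ 2^h,\qquad 1\le h\le c_0\sqrt k .
$$

*Proof* Take $S$ from Lemma 6. With probability $\theta=\min(\tau,1-\tau)/2$, choose $n$ uniformly from $S$ and $U$ uniformly modulo $n$, and set $\xi_t=I(t\equiv U\bmod n)$. Otherwise let all $\xi_t$ equal one Bernoulli variable, whose parameter in $(0,1)$ is chosen so that $E\xi_t=\tau$.

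Given $n$, we have $E\xi_0\xi_t=n^{-2}\sum_{\zeta^n=1}\zeta^t$. The spectral mass at $1$ is the variance of the long-run frequency of ones, which is positive. Since $S$ is closed under divisors, the support $Z$ of $\nu$ consists exactly of the $k$ roots of unity whose orders lie in $S$. Hence $\Sigma_k$ is nonsingular, and (4) gives
$$
A_k(z)=\prod_{\zeta\in Z}(1-z\zeta),\qquad G_k(z)=\frac1{A_k(z)}=\exp\sum_{j\ge1}\frac{p_jz^j}{j},\qquad p_j=\sum_{\zeta\in Z}\zeta^j .
$$
The primitive $n$th roots contribute to $p_j$ the Ramanujan sum $\mu(n/g)\varphi(n)/\varphi(n/g)$, where $g=\gcd(n,j)$. Its modulus is at most $g\le j$. Thus $P=|p_1|\ge b\sqrt k$ and $|p_j|\le(2/b)jP$.

After replacing $z$ by $-z$ if necessary, each of $A_k$ and $G_k$ has the form
$$\sum_hu_hz^h=\exp\sum_j\beta_jz^j/j,$$
with real $\beta_j$, $\beta_1=P$ and $|\beta_j|\le(2/b)jP$. Differentiation gives $hu_h=\sum_{j=1}^h\beta_ju_{h-j}$. Choose $\eta\in(0,1/2]$ with $(2/b)\sum_{j\ge2}j\eta^{j-1}\le1/2$. We claim that
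$$u_h\ge\frac P{2h}u_{h-1}>0\qquad\text{for }1\le h\le\eta P/2.$$
If this holds for the earlier indices, then $0<u_{h-j}\le\eta^{j-1}u_{h-1}$. The recursion then gives $hu_h\ge Pu_{h-1}/2$, which completes the induction. So $u_h\ge(P/2)^h/h!$, and $c_0=\eta b/2$ has the required property. □

*Proof of Theorem 3* For (i), put $R=\sqrt{k\log(kM)}$, so that $1\le h\le R$. Lemma 5 with $s=\lceil R\rceil$ gives $\log|A_{k-1}(z)|\le3R$ for $|z|\le1/2$. The function $3R-\log|A_{k-1}|$ is nonnegative and harmonic there, and equals $3R$ at zero. Harnack's inequality gives
$$
-\log|A_{k-1}(z)|\le3R\,\frac{2|z|}{1/2-|z|}\le24R|z|,\qquad |z|\le1/4.
$$
By (5), $|G_k(z)|\le\frac43e^{6h}$ on the circle $|z|=h/(4R)$. Cauchy's estimate now yields
$$|l_{k+h,k}|\le\tfrac43(4e^6R/h)^h\le(CR)^h/h!.$$

Part (ii) follows from Lemmas 7 and 2. We take $c\le c_0$ so small that the range of $h$ is empty when $k<k_0$. □

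*Proof of Theorem 4* Here $M=1$. Put $s=\lceil\sqrt m\rceil$. On the circle $|z|=1-1/m$, Lemma 5 gives $\log|A_{k-1}(z)|\le C\sqrt m\log m$ for $2\le k\le m$. Since $|z|^{-h}\le e$ for $h<m$, Cauchy's estimate gives the upper bound for $\|L^{-1}\|$. The upper bound for the eigenvalue ratio follows from (6).

To bound $\|L\|$, fix $k,h\ge1$ with $k+h\le m$. Put $q=\lfloor h/s\rfloor+1\le m$ and let $|z|=m^{-1/q}$. Let the $w_a$ be the points $z\omega$ with $\omega^q=1$ and $\omega\ne1$, each repeated $s$ times. There are $(q-1)s\le h$ of them, so Lemma 4 applies. We have
$$
\prod_{\omega^q=1}|\Pi(z\omega)|=\prod_{i=1}^k|1-z^q\zeta_i^q|\ge(1-1/m)^{m-1}\ge e^{-1},
$$
and therefore $|\Pi(z)|^{-2s}\le e^{2s}\prod_a|\Pi(w_a)|^2$. Moreover,
$$
\log\prod_{a,b}(1-\bar w_aw_b)^{-1}=\sum_{j\ge1}\frac1j\Big|\sum_aw_a^j\Big|^2
\le s^2\Big\{\log\frac1{1-|z|^2}+q\log\frac1{1-m^{-2}}\Big\}\le s^2\log(2em).
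$$
The last step uses $1-|z|^2\ge1-m^{-2/m}\ge1/(2m)$. By (4), Jensen's inequality and Lemma 4,
$$|G_k(z)|\le e\,m^{m/s}(2em)^{s/2}.$$
Since $|z|^{-h}\le m^s$, Cauchy's estimate gives $|l_{k+h,k}|\le\exp(C\sqrt m\log m)$, and the upper bound for $\|L\|$ follows.

For the lower bounds, use Lemmas 7 and 2 with $h=\lfloor c_0\sqrt k\rfloor$. The choice $k=\lfloor m/2\rfloor$ gives an entry of $L$ of modulus at least $\exp(c\sqrt m)$. The choice $k=m-1$ gives such an entry in the last row of $L^{-1}$, and (6) then covers the eigenvalue ratio. □

*Proof of Theorem 5* The upper bound follows from Theorem 3(i) and $|l_{21}|<1$. For the lower bound we construct a periodic integer sequence whose spectrum nearly vanishes on a set of points in the right half of the circle.

*Step 1: the set of points.* Let $p\in(m/2,m]$ be prime, and let $s$ be the largest even integer not exceeding $\sqrt{m\log M}/100$. For large $m$, we have $\log p\le s\le p/50$. Let $Z$ be the set of $p$th roots of unity. With $r=\lfloor p/(6s)\rfloor$, put
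$$
\Lambda=\{\exp(2\pi\mathrm i\,jr/p):\ j\text{ odd},\ |j|<s\}.
$$
These $s$ points form a conjugation-invariant subset of $Z\setminus\{1\}$, and their real parts are at least $1/2$. In angular order, the $a$th and $b$th points are at distance at least $2|a-b|/(3s)$. Since $(a-1)!(s-a)!\ge(s-1)!/2^{s-1}$ and $(s-1)!\ge s^{s-1}e^{-s}$, we obtain
$$
|\Delta(\Lambda)|^2\ge\prod_{a=1}^s\Big(\frac2{3s}\Big)^{s-1}(a-1)!(s-a)!\ge9^{-s^2}. \tag{7}
$$

*Step 2: an integer polynomial that is small on $\Lambda$.* We use the pigeonhole argument of Siegel's lemma. Put $H=\lfloor M/(4p^2)\rfloor$, so that $H+1\ge M^{1/3}$ for large $m$. There are at least $M^{m/7}$ polynomials of degree at most $p-2$ with coefficients in $\{0,\dots,H\}$. By conjugation symmetry, their values on $\Lambda$ are described by $s$ real numbers in $[-M,M]$.

Partition this cube into cells of side at most $e^{-25s}/2$. The number of cells can be taken to be at most $(5Me^{25s})^s<M^{m/7}$. Subtracting two polynomials in one cell gives a nonzero $f\in\mathbb Z[z]$ of degree at most $p-2$, with $|f|\le e^{-25s}$ on $\Lambda$ and $|f|\le pH$ on the circle. The $p$th cyclotomic polynomial is irreducible, so $f$ has no zero in $Z\setminus\{1\}$.

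*Step 3: control at the other roots.* Put $Z'=Z\setminus(\Lambda\cup\{1\})$. By interpolation, choose a polynomial $g_0$ of degree at most $p-2$ with $g_0=0$ on $\Lambda$ and $fg_0=p^2H$ on $Z'$. Its coefficients are real by symmetry. Round them to obtain $g\in\mathbb Z[z]$ with $|g-g_0|\le p/2$ on the circle. Let $v(z)=\sum_{t=0}^{p-1}v_tz^t$ be $fg$ reduced modulo $z^p-1$. Then
$$
|v|\le\tfrac12pe^{-25s}\ \text{ on }\Lambda,\qquad \tfrac12p^2H\le|v|\le\tfrac32p^2H\ \text{ on }Z'. \tag{8}
$$
Fourier inversion gives $|v_t-v(1)/p|\le\frac32p^2H$. Hence the integers $x_t=v_t-\min_uv_u$ lie in $\{0,\dots,M\}$.

*Step 4: the sequence.* Extend $x$ periodically. With probability $\theta$, let $\xi$ be a uniformly random shift of $x$. Otherwise let $\xi$ be a random constant sequence. The prescribed marginal law charges every point of $\{0,\dots,M\}$, so for small $\theta$ the law of the constant can be chosen to give exactly that marginal.

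The spectral measure is supported on $Z$, with $\nu\{\zeta\}=\theta|v(\zeta)|^2/p^2$ for $\zeta\ne1$. Its total mass does not depend on $\theta$, so $\nu\{1\}$ is the largest mass when $\theta$ is small. By (8), each mass on $\Lambda$ is at most $e^{-50s}$ times each mass on $Z\setminus\Lambda$.

Take $k=p-s$. Under $E_k$, the points $\zeta_1,\dots,\zeta_k$ omit a random set $B\subset Z$ of size $s$. Complementary minors of the unitary Fourier matrix have equal moduli, so $|\Delta(Z\setminus B)|^2=p^{k-s}|\Delta(B)|^2$. Using (7) and $|\Delta(B)|^2\le2^{s^2}$, we get, for every $s$-subset $B_0$ of $Z$,
$$
P(B=B_0)\le\frac{P(B=B_0)}{P(B=\Lambda)}\le18^{s^2}e^{-50s|B_0\setminus\Lambda|}.
$$
It follows that
$$P(|B\setminus\Lambda|>s/10)\le p^s18^{s^2}e^{-5s^2}\le e^{-s^2}.$$
On the complementary event, $\mathrm{Re}\sum_{\zeta\in B}\zeta\ge0.45s-0.1s$. The elements of $Z$ sum to zero, so (4) gives
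$$
-l_{k+1,k}=E_k\,\mathrm{Re}\sum_{\zeta\in B}\zeta\ge0.35s(1-e^{-s^2})-se^{-s^2}\ge s/4.
$$
An application of Lemma 2 finishes the proof. □

## References

Alon, N., Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 133–160.

Borichev, A., Sodin, M., Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

Chaganty, N. R., Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. *Journal of the Royal Statistical Society: Series B*, 66, 851–860.

Chaganty, N. R., Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. *Biometrika*, 93, 197–206.

Cybenko, G. (1980). The numerical stability of the Levinson–Durbin algorithm for Toeplitz systems of equations. *SIAM Journal on Scientific and Statistical Computing*, 1, 303–319.

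Grenander, U., Szegő, G. (1958). *Toeplitz forms and their applications*. Berkeley: University of California Press.

Jacobi, C. G. J. (1841). De formatione et proprietatibus determinantium. *Journal für die reine und angewandte Mathematik*, 22, 285–318.

Jung, S. (1996). Quasi-likelihood for median regression models. *Journal of the American Statistical Association*, 91, 251–257.

Lv, J., Guo, C. (2019). Quantile estimations via modified Cholesky decomposition for longitudinal single-index models. *Annals of the Institute of Statistical Mathematics*, 71, 1163–1199.

Lv, J., Guo, C., Yang, H., Li, Y. (2017). A moving average Cholesky factor model in covariance modeling for composite quantile regression with longitudinal data. *Computational Statistics and Data Analysis*, 112, 129–144.

McMillan, B. (1955). History of a problem. *Journal of the Society for Industrial and Applied Mathematics*, 3, 119–128.

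Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation. *Biometrika*, 86, 677–690.

Pritsker, I. E. (2009). Means of algebraic numbers in the unit disk. *Comptes Rendus Mathématique*, 347, 119–122.

Pritsker, I. E. (2011). Distribution of algebraic numbers. *Journal für die reine und angewandte Mathematik*, 657, 57–80.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 83–89.

Shepp, L. (1967). Covariance of unit processes. In *Proceedings of the Working Conference on Stochastic Processes*, Santa Barbara, 205–218.

Simon, B. (2005). *Orthogonal polynomials on the unit circle, Part 1*. Providence: American Mathematical Society.

Zhang, W., Leng, C. (2012). A moving average Cholesky factor model in covariance modelling for longitudinal data. *Biometrika*, 99, 141–150.
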